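# COMPLETENESS OF UNIQUE SINK COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear complementarity problem with a P-matrix induces a unique sink orientation of the cube of active sets. We show that finding the sink of a general unique sink orientation, given by a Boolean circuit, is complete for the class UEOPL. This proves a conjecture of Fearnley, Gordon, Mehta, and Savani. The reduction is deterministic, runs in polynomial time, and preserves the promise of uniqueness. We do not claim that the orientations we construct are acyclic or that they come from matrices.

## 1 Introduction

Consider the mixed complementarity problem with bounds $0$ and $e=(1,\dots,1)$, restricted to the vertices of the box. Given $f:\{0,1\}^n\to\{-1,1\}^n$, we seek $x\in\{0,1\}^n$ with

$$f_i(x)>0 \ \text{ if } x_i=0,\qquad f_i(x)<0\ \text{ if } x_i=1. \tag{1.1}$$

Equivalently, the residual $r(x)=x-\operatorname{mid}(0,e,x-f(x))$ vanishes. We are interested in mappings such that

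$$\text{for all } x\ne y \text{ there is an index } i \text{ with } x_i\neq y_i \text{ and } f_i(x)=f_i(y). \tag{1.2}$$

Szabó and Welzl [12] showed that (1.2) holds exactly when $|r|$ is the outmap of a *unique sink orientation*, that is, an orientation of the cube in which each face has one sink. The sink of the whole cube is the solution of (1.1).

Condition (1.2) is the combinatorial content of the P-matrix property. Gabriel and Moré [7] base their analysis of smoothing methods on the matrices $I-D+DA$ with $D$ diagonal and $0\le D\le I$. They prove that all of these are nonsingular exactly when $A$ is a P-matrix. For $D=\operatorname{diag}(x)$ we may therefore solve $(I-D+AD)z=-q$. If no component of any such $z$ vanishes, then $f(x)=-\operatorname{sign}z$ satisfies (1.2), and the solution of (1.1) is the solution basis of the linear complementarity problem with data $(A,q)$. This construction is due to Stickney and Watson [10].

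We ask how much (1.2) helps in computing the solution. Fearnley, Gordon, Mehta, and Savani [6] introduced the class UEOPL of search problems that reduce to following a unique path with an increasing potential. They proved that UEOPL contains the following problem.

> USO: Given a circuit for $f$, find a solution of (1.1) or a pair that violates (1.2).

They conjectured that USO is hard for UEOPL [6, Conjecture 1], and proved hardness for a relaxation in which only the faces selected by one ordering of the variables need unique sinks. Our main result, Theorem 5.2, proves the conjecture.

In related work, a superpolynomial lower bound on the number of evaluations has been obtained for acyclic orientations [5]. Batziou, Fearnley, Hollender, and Savani [1] have proved cryptographic hardness for Tarski fixed points. Neither result gives a polynomial reduction from UEOPL to USO.

As in [6], we locate a point on the path by binary search over checkpoints. The difficulty is that $f(x)$ must be compatible with all checkpoints, although its evaluation can use only those that can be recovered from $x$. We let each checkpoint define a sample, and use the sample to look for a block of coordinates where the residual is large. A checkpoint is passed only if its sample fails to find such blocks, and then it can be decoded from $x$.

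Section 2 constructs the samples. Section 3 shows how to evaluate several of them together. Section 4 defines $f$ and proves (1.2), and Section 5 gives the reduction. The decoding argument follows the concatenated codes of Sudan, Trevisan, and Vadhan [11]. Lemma 4.1 is a form of the known correspondence between unique sink orientations and cube tilings [9]; a related consistency condition appears in Baumeler and Wolf [2].

We write $[m]=\{1,\dots,m\}$. A *literal* is a pair $(i,b)$ with $i\in[n]$ and $b\in\{0,1\}$. A set of literals is *consistent* if it never contains both $(i,0)$ and $(i,1)$. A *pattern* $\omega$ assigns a value in $\{0,1\}$ to each literal. The pattern of a vertex $x$ is

$$\omega_x(i,b)=|x_i-b|,$$

which is the value of $|r_i(x)|$ when the mid function equals $b$.

## 2 Sampling Functions

Fix positive integers $h$ and $\ell$. A *label* is a string of $\ell$ bits, and *polynomial* means polynomial in $h$ and $\ell$. Set

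$$\Delta=\frac1{100h^2},\qquad \eta=\frac{\Delta}{3h},\qquad \lambda=\frac{\eta}{10h^2}=\frac1{3000h^5}.$$

Let $s$ be the least power of two with $s\ge\lambda^{-9}$, and let $m=s^3$.

Identify $[m]^2$ with the field of $m^2$ elements. A *seed* is a polynomial of degree less than 8 over this field. Its values at $2s$ fixed distinct elements are its *points* $(u_j,w_j)\in[m]^2$. The points of a random seed are uniform and 8-wise independent. Let $\Xi$ be the set of seeds.

Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|>81\ell|\Xi|/\lambda^4$. Let $\pi:\mathbb F\to\Xi$ be truncation of bit strings, so that all fibers have the same size. A *zone* is a triple $z=(\alpha,\beta,\gamma)\in\mathbb F^3$, and $\mu$ is the uniform probability measure on zones. We view a label $q$ as a polynomial over $\mathbb F$ with coefficients 0 and 1, and give it the seed

$$\xi_z(q)=\pi(\beta q(\alpha)+\gamma)$$

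in zone $z$.

Two different labels *clash* in a zone if a point of one and a point of the other have the same first component or the same second component. A label clashes with itself if this happens for two of its points with different indices.

**Lemma 2.1** *Any two labels, equal or not, clash on a set of zones of measure at most $9/s$.*

**Proof.** The seed of one label in a random zone is uniform, so a self-clash has probability at most $\binom{2s}{2}\,2/m\le4/s$. If $q\ne q'$, then $q(\alpha)=q'(\alpha)$ has probability at most $\ell/|\mathbb F|\le1/s$. For every other $\alpha$ the two seeds are independent and uniform, and they clash with probability at most $(2s)^2\,2/m=8/s$. ∎

We use the following result of Guruswami and Sudan [8]. Given $k$ distinct points of $\mathbb F^2$, all polynomials of degree at most $\ell$ that pass through more than $\sqrt{\ell k}$ of them can be listed in time polynomial in $k$, $\ell$, and $|\mathbb F|$.

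**Lemma 2.2** *Given sets $B_z\subset\Xi$ with $|B_z|\le\lambda|\Xi|/3$, all labels $q$ with $\mu\{z:\xi_z(q)\in B_z\}\ge\lambda$ can be listed in polynomial time.*

**Proof.** Fix $\alpha$. For $y\in\mathbb F$, let $\varphi_\alpha(y)$ be the probability over $(\beta,\gamma)$ that $\pi(\beta y+\gamma)\in B_{(\alpha,\beta,\gamma)}$. On functions of $(\beta,\gamma,\xi)$, use the inner product that averages over $(\beta,\gamma)$ and sums over $\xi$. By pairwise independence, the functions

$$\chi_y=\mathbf 1[\xi=\pi(\beta y+\gamma)]-1/|\Xi|$$

are orthogonal, and they have norm at most one. The indicator of $\xi\in B_{(\alpha,\beta,\gamma)}$ has squared norm at most $|\Xi|$, and its inner product with $\chi_y$ is at least $\varphi_\alpha(y)-\lambda/3$. Bessel's inequality shows that $\varphi_\alpha(y)\ge2\lambda/3$ for at most $9|\Xi|/\lambda^2$ values of $y$.

Collect all pairs $(\alpha,y)$ with $\varphi_\alpha(y)\ge2\lambda/3$. There are $k\le9|\Xi||\mathbb F|/\lambda^2$ of them. A label as in the statement passes through at least $\lambda|\mathbb F|/3>\sqrt{\ell k}$ of these pairs. We list all such polynomials and test each one. ∎

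The coordinates of our cube are the tuples $(z,a_0,a_1,w)\in\mathbb F^3\times[m]^3$, so $n=|\mathbb F|^3m^3$ is polynomial. Fix a zone and $b\in\{0,1\}$.

- A *$b$-plane* is the set of $m^2$ coordinates in the zone with a given value of $a_b$.
- The *$b$-lines* of a label are the $s$ sets $\{a_{1-b}=u_j,\ w=w_j\}$ with $bs<j\le bs+s$, where $(u_j,w_j)$ are its points in the zone.

A $b$-line meets each $b$-plane in one coordinate. It lies in one $(1-b)$-plane and misses the others. If two labels do not clash, then the 0-lines of one miss the 1-lines of the other.

**Definition 2.3** *Let $\omega$ be a pattern. The* density *of a $b$-plane is the mean of $\omega(\cdot,b)$ on the plane. Its* sampled density *for $q$ is the mean over its $s$ intersections with the $b$-lines of $q$. In each zone, $q$* selects *the first $b$-plane of largest sampled density. We define three averages over all zones:*

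- *$H^b$ is the average of the largest density of a $b$-plane;*
- *$e_q^b$ is the average of the density of the $b$-plane selected by $q$;*
- *$c_q^b$ is the average of the largest absolute difference, over the $b$-planes, between density and sampled density for $q$.*

*We set $e_q=\max(e_q^0,e_q^1)$.*

Comparing the selected plane with the densest plane in each zone gives

$$H^b-2c_q^b\le e_q^b\le H^b. \tag{2.1}$$

For a vertex $x$, let $\mathcal L(x)$ be the set of labels $q$ with $\max(c_q^0,c_q^1)\ge\Delta$ for the pattern $\omega_x$.

**Lemma 2.4** *The set $\mathcal L(x)$ can be listed in polynomial time. If $q\notin\mathcal L(x)$, then $e_q>\frac12-2\Delta$ for the pattern $\omega_x$.*

**Proof.** Fix $b$. Let $B_z$ consist of the seeds for which the sampled density of some $b$-plane in zone $z$ is wrong by more than $\Delta/2$. A sum of $s$ centered, 8-wise independent variables bounded by one has eighth moment at most $4^8s^4$. Markov's inequality and a sum over the $m$ planes give

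$$\frac{|B_z|}{|\Xi|}\le m\,\frac{4^8s^4}{(s\Delta/2)^8}=\frac{(8/\Delta)^8}{s}\le\frac\lambda3 .$$

If $c_q^b\ge\Delta$, then $\xi_z(q)\in B_z$ on a set of measure at least $\Delta/2\ge\lambda$. Hence Lemma 2.2 gives the first claim.

Since $\omega_x(i,0)+\omega_x(i,1)=1$, we have $H^0+H^1\ge1$. The second claim now follows from (2.1). ∎

## 3 Conflicts

We will need to determine estimates for several labels from a consistent set of literals. A plane selected by one label may, however, contain a line that another label reads with the opposite literal. We remove these conflicts at the price of a small error. Throughout this section a pattern $\omega$ is fixed, and $J$, $K$, $N$ are sets of at most $h$ labels.

We say that $q$ *hits* $q'\ne q$ in a zone if, for some $b$, the $b$-plane selected by $q$ contains a $(1-b)$-line of $q'$. A set $D$ of zones is *closed* for $J$ if

1. $D$ contains every zone in which two labels of $J$, equal or not, clash, and
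2. for all $q\ne q'$ in $J$, the set of zones outside $D$ where $q$ hits $q'$ is empty or has measure greater than $\lambda$.

An intersection of closed sets is closed, so there is a smallest closed set $D(J)$. For $q\in J$, let $F_q(J)$ be the set of all labels, in $J$ or not, that $q$ hits on a set of zones outside $D(J)$ of measure greater than $\lambda$. The definitions give

$$D(J)\subset D(J'),\qquad F_q(J')\subset F_q(J)\qquad\text{if } q\in J\subset J'. \tag{3.1}$$

**Lemma 3.1** *We have $\mu(D(J))\le2h^2\lambda$ and $|F_q(J)|\le8/\lambda$. Both sets can be computed from $\omega$ and $J$ in polynomial time.*

**Proof.** Start with the zones in which a clash occurs; these have measure at most $h^2\lambda$. While some ordered pair violates condition 2, add the remaining zones in which the first label hits the second. Every zone added lies in every closed set, and each pair is used at most once. This process computes $D(J)$ and proves the first bound.

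Each label in $F_q(J)$ is hit on a set of measure greater than $\lambda/2$ with the same value of $b$. Two labels hit by the same plane clash. If there were $4/\lambda$ labels for one value of $b$, then by Lemma 2.1 the union of their sets would have measure at least

$$2-\tfrac12(4/\lambda)^2(9/s)>1 .$$

This proves the second bound. Finally, at most a fraction $2s/m\le\lambda/3$ of the seeds are hit in a given zone, so Lemma 2.2 computes $F_q(J)$. ∎

**Definition 3.2** *For $q\in J$ and $z\notin D(J)$, let $P_q^b(J,z)$ be the $b$-plane selected by $q$ in zone $z$, after removal of the $(1-b)$-lines of the labels in $J\cup F_q(J)$ and the $(1-b)$-planes selected by the labels in $J$. Set*

$$e_q^b(J)=\frac1{|\mathbb F|^3m^2}\sum_{z\notin D(J)}\ \sum_{i\in P_q^b(J,z)}\omega(i,b),\qquad e_q(J)=\max_b e_q^b(J).$$

*For $K\subset N$ and $q\in N$, let $c_q^b(N,K)$ be the value of $c_q^b$ after $\omega(\cdot,b)$ is replaced by zero on the zones in $D(K)$, on the $(1-b)$-lines of the labels in $N$, and on the $(1-b)$-planes selected by the labels in $K$.*

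**Lemma 3.3** *We have $|e_q^b(J)-e_q^b|\le\eta$ and $|c_q^b(N,K)-c_q^b|\le\eta$.*

**Proof.** Outside $D(J)$ we remove at most a fraction $((h+8/\lambda)s+h)/m\le\lambda$ of the selected plane. The first error is thus at most $2h^2\lambda+\lambda\le\eta$.

For the second error, discard $D(K)$ and the zones with a clash in $N$. These have total measure at most $3h^2\lambda$. In any other zone a density changes by at most $h(s+1)/m$. A sampled density changes by at most $h/s$, because the removed lines miss the $b$-lines of $q$ and each removed plane contains at most one of them. The second error is thus at most $3h^2\lambda+\lambda\le\eta$. ∎

We now show that the estimates along a chain of sets can be read together. Let

$$\emptyset=J_0\subset J_1\subset\dots\subset J_k,\qquad J_j=J_{j-1}\cup\{q_j\},\qquad k\le h,$$

and let $K$ be a member of this chain. Let $E_j$ be the union of $D(J_{j-1})$, the zones with a clash in $J_j$, and the zones in which $q_j$ is hit by some $q\in J_{j-1}$ with $q_j\notin F_q(J_{j-1})$. Such a $q$ hits $q_j$ on measure at most $\lambda$ outside $D(J_j)$, and hence nowhere outside $D(J_j)$. Therefore

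$$D(J_{j-1})\subset E_j\subset D(J_j). \tag{3.2}$$

The *record* of the chain and $K$ consists of the following literals, for both values of $b$:

- $(i,b)$, where $i$ is on a $b$-line of $q_j$ in a zone outside $E_j$;
- $(i,b)$, where $i\in P_q^b(J_j,z)$ with $q\in J_j\subset K$ and $z\notin D(J_j)$.

**Lemma 3.4** *The record is consistent. If $\omega'$ agrees with $\omega$ on the record, then the following are the same for $\omega$ and $\omega'$: the sets $D(J_j)$, the selections of the labels in $J_j$ outside $D(J_j)$, the values $e_q^b(J_j)$ for $J_j\subset K$, and the record itself.*

**Proof.** Suppose that two opposite literals occur in zone $z$. They cannot come from lines of $q_i$ and $q_j$ with $i\le j$, since $z\notin E_j$ excludes a clash. They cannot come from planes recorded for $J_i$ and $J_j$ with $i\le j$, since Definition 3.2 removes the first plane from the second.

Suppose that they come from a plane of $q$ recorded for $J_i$ and a line of $q_j$. If $j\le i$, the line was removed from the plane. If $j>i$, then $q$ hits $q_j$ in $z\notin E_j$. Thus $q_j\in F_q(J_{j-1})\subset F_q(J_i)$, and again the line was removed. This proves consistency.

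We prove the claims about $D(J_j)$ and the selections by induction on $j$. The claims for $j-1$ imply that $E_j$ is the same for both patterns. The lines of $q_j$ are recorded outside $E_j$, so all labels of $J_j$ make the same selections there. Hence a superset of $E_j$ is closed for $J_j$ under $\omega$ if and only if it is closed under $\omega'$. By (3.2), $D(J_j)$ is the smallest such set in both cases. This completes the induction.

These data determine the sets $F_q(J_j)$ and $P_q^b(J_j,z)$, and the other claims follow. ∎

The estimates depend slightly on the set of labels involved. The next result lets us choose this set in a canonical way.

**Lemma 3.5** *Let $U_0\subset U$ with $|U|\le h$, and let $\theta\in\mathbb R$. Suppose that scores $g_q$ and $g_q(J)$ satisfy $|g_q(J)-g_q|\le\eta$ whenever $U_0\subset J\subset U$ and $q\in J$. Call such a set $J$* admissible *if*

$$g_q(J)\le\theta+2\eta|J|\qquad\text{for all } q\in J\setminus U_0. \tag{3.3}$$

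*There is a largest admissible set $C$, called the* core. *It has the following properties.*

(a) *If $q\in U$ and $g_q\le\theta$, then $q\in C$. If $q\in C\setminus U_0$, then $g_q\le\theta+\Delta$.*

(b) *Start from any $J$ with $C\subset J\subset U$, and repeatedly delete the lexicographically first label that violates (3.3). This process, called* peeling, *ends at $C$.*

**Proof.** If $J$ is admissible and $J\subsetneq J'\subset U$, then each $q\in J\setminus U_0$ satisfies

$$g_q(J')\le g_q(J)+2\eta\le\theta+2\eta|J'|.$$

Hence unions of admissible sets are admissible. Since $U_0$ is admissible, $C$ exists. The same inequality shows that peeling never deletes a member of $C$, which proves (b). It also shows that $C\cup\{q\}$ is admissible when $g_q\le\theta$. The last claim in (a) follows from $(2h+1)\eta\le\Delta$. ∎

## 4 Stability

A mapping $\Phi$ from patterns to $\{0,1\}^n$ is *stable* if

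$$\omega'(i,\Phi_i(\omega))=\omega(i,\Phi_i(\omega))\quad\text{for all } i \tag{4.1}$$

implies that $\Phi(\omega')=\Phi(\omega)$.

**Lemma 4.1** *If $\Phi$ is stable, then $f(x)=e-2\Phi(\omega_x)$ satisfies (1.2). A vertex $x$ solves (1.1) if and only if $\Phi(\omega_x)=x$.*

**Proof.** Suppose that $x_i=y_i$ whenever $\Phi_i(\omega_x)=\Phi_i(\omega_y)$. Then some pattern $\omega'$ agrees with $\omega_x$ on the literals $(i,\Phi_i(\omega_x))$ and with $\omega_y$ on the literals $(i,\Phi_i(\omega_y))$. Stability gives $\Phi(\omega_x)=\Phi(\omega')=\Phi(\omega_y)$, and so $x=y$. The second claim is immediate. ∎

A *path* is a sequence $q_1,\dots,q_{2^h-1}$ of distinct labels. Given a path, we define $\Phi(\omega)$ in four steps.

**Step 1: binary search.** Set $p=0$ and $\tau_k=k(h+15)\Delta$. For $k=1,\dots,h$, let $d_k=q_{p+2^{h-k}}$. Let $S_k$ be the core for

$$U=\{d_1,\dots,d_k\},\qquad U_0=\{d_k\},\qquad\theta=k\Delta,$$

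with the scores

$$g_{d_j}(J)=e_{d_j}(J)-\tau_j,\qquad g_{d_j}=e_{d_j}-\tau_j. \tag{4.2}$$

If $g_{d_k}(S_k)\le0$, we say that $d_k$ *passes*, and we increase $p$ by $2^{h-k}$. Otherwise $d_k$ *fails*. Let $Q=\{d_1,\dots,d_h\}$. From now on $g$ always denotes the scores (4.2).

**Step 2: the default value.** Let $t$ be the last index such that $d_t$ fails, with $t=1$ if none fails. Write $d_{h+1}=d_t$. Let $S_{h+1}$ be the core for $U=Q$, $U_0=\{d_t\}$, $\theta=(h+1)\Delta$, and the scores (4.2). Let $b$ be the smallest value that maximizes $e_{d_t}^b(S_{h+1})$. We abbreviate $c_q^b$ to $c_q$.

**Step 3: the labels that must be read.** Let $K_0=\{d_t,\dots,d_h\}$. For $K_0\subset K\subset Q$, let $N(K)$ be the core for

$$U=Q,\qquad U_0=K,\qquad\theta=-3\Delta+2\eta|K|,$$

where the score of $q$ in a set $N$ is $-c_q(N,K)$. Let $K^*$ be the core for

$$U=Q,\qquad U_0=K_0,\qquad\theta=-5\Delta,$$

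where the score of $q$ in a set $K$ is $-c_q(N(K),K)$. All these scores are within $\eta$ of $-c_q$. Put $N^*=N(K^*)$.

Before the last step we record three consequences. First, Lemma 3.5(a) gives, for $q\in Q$,

$$\begin{aligned}
q\notin N^*&\ \Rightarrow\ c_q<3\Delta, &\qquad q\in N(K)\setminus K&\ \Rightarrow\ c_q\ge\Delta,\\
q\notin K^*&\ \Rightarrow\ c_q<5\Delta, &\qquad q\in K^*\setminus K_0&\ \Rightarrow\ c_q\ge4\Delta.
\end{aligned} \tag{4.3}$$

Second,

$$N^*\subset N(K)\qquad\text{if } K^*\subset K\subset Q. \tag{4.4}$$

Indeed, if $K\ne K^*$, the value of $\theta$ grows by at least $2\eta$, while a score changes by at most $2\eta$. Thus $N^*\cup K$ is admissible in the definition of $N(K)$.

Third,

$$g_q>(h+2)\Delta\qquad\text{for } q\in Q\setminus K^*. \tag{4.5}$$

To see this, note that $q=d_j$ with $j<t$, so $d_t$ fails. Lemma 3.3 gives $e_{d_t}^b(S_{h+1})>\tau_t-2\eta$, and hence $H^b>\tau_t-3\eta$. Using only the weaker bound $c_q<5\Delta+2\eta$, we obtain from (2.1) that

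$$g_q>\tau_t-\tau_j-10\Delta-7\eta>(h+2)\Delta .$$

**Step 4: the chain.** Start with $J=N^*$ and peel, with the scores that define $K^*$, until $J=K^*$. Then perform stages $k=h+1,h,\dots,1$. If $d_k\notin J$, skip stage $k$. Otherwise peel, with the data that define $S_k$, until $J=S_k$, and then delete $d_k$ if $k\le h$.

These peelings are legitimate because the following holds before stage $k$:

$$\{q\in\{d_1,\dots,d_k\}:g_q\le(k+1)\Delta\}\ \subset\ J\ \subset\ \{d_1,\dots,d_k\}. \tag{4.6}$$

For $k=h+1$ this is (4.5). If $d_k\in J$, then (4.6) and Lemma 3.5(a) give $S_k\subset J$, and the same lemma gives (4.6) for the next stage. A skipped stage also preserves (4.6).

The deletions produce a chain from $N^*$ down to the empty set. Form the record of this chain and $K^*$. Set $\Phi_i(\omega)=b'$ if $(i,b')$ is in the record, and set $\Phi_i(\omega)=b$ for all other $i$. Lemma 3.4 shows that $\Phi$ is well defined.

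**Theorem 4.2** *For every path, the mapping $\Phi$ is stable. Moreover, if (4.1) holds, then Step 1 makes the same decisions for $\omega$ and $\omega'$.*

**Proof.** Assume (4.1). A prime denotes a quantity computed from $\omega'$, but with the labels $d_1,\dots,d_h$ and the values $t$ and $b$ obtained from $\omega$. The patterns agree on the record, so Lemma 3.4 gives

$$(e_q^{b'})'(J)=e_q^{b'}(J)\qquad\text{for } J\subset K^* \text{ in the chain},\ q\in J,\ b'\in\{0,1\}. \tag{4.7}$$

We also have

$$c_q'(N,K)=c_q(N,K)\qquad\text{for } K\supset K^* \text{ in the chain},\ N^*\subset N\subset Q,\ q\in N. \tag{4.8}$$

Indeed, by Lemma 3.4, the set of coordinates replaced by zero in Definition 3.2 is the same for both patterns. This set contains every $i$ with $\Phi_i(\omega)=1-b$. At every other coordinate, (4.1) gives $\omega'(i,b)=\omega(i,b)$.

Taking $N=Q$ in (4.8), we obtain

$$|c_q'-c_q|\le2\eta,\qquad q\in Q. \tag{4.9}$$

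We first show that Step 3 is reproduced. Let $K\supset K^*$ belong to the chain. By (4.4) and (4.8), the set $N(K)$ is admissible for $\omega'$, so $N'(K)\supset N(K)\supset N^*$. Then (4.8) shows that $N'(K)$ is admissible for $\omega$. Hence $N'(K)=N(K)$, and the scores that define $K^*$ agree on all these sets $K$.

If $q\notin N^*$, then (4.3) and (4.9) give $c_q'<4\Delta$, so $(K^*)'\subset N^*$. Peeling from $N^*$ makes the same deletions for both patterns. Lemma 3.5(b) now gives $(K^*)'=K^*$, and hence $(N^*)'=N^*$.

We next treat the stages of Step 4. The proof of (4.5) used only the value of $e_{d_t}^b(S_{h+1})$ and the bound $c_q<5\Delta+2\eta$. By (4.7) and (4.9), it applies to $\omega'$ as well. Thus (4.6) holds for both patterns, with the same set $J$, when $k=h+1$. Suppose that this is true before stage $k$.

If $d_k\in J$, then $J$ contains both $S_k$ and $S_k'$. By (4.7), peeling makes the same deletions for both patterns, so $S_k'=S_k$. When $k\le h$, (4.7) also shows that $d_k$ passes for both patterns or fails for both.

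If $d_k\notin J$, then $k\le h$, and (4.6) shows that $g_{d_k}$ and $g_{d_k}'$ exceed $(k+1)\Delta>\eta$. Hence $d_k$ fails for both patterns, whatever the sets $S_k$ and $S_k'$ are.

In either case (4.6) holds for both patterns, with the same set, before the next stage. All decisions therefore agree. Induction on $k=1,\dots,h$ shows that Step 1, applied to $\omega'$, does produce the labels $d_1,\dots,d_h$. Thus $t$ is the same. Since $S_{h+1}'=S_{h+1}$, (4.7) shows that $b$ is the same. The primed quantities are therefore those that define $\Phi(\omega')$. The chains coincide, and Lemma 3.4 shows that the records coincide. Hence $\Phi(\omega')=\Phi(\omega)$. ∎

## 5 Completeness

The definition of $\Phi$ refers to a path of exponential length. We now show that very little of the path is needed at a vertex.

**Theorem 5.1** *Let $x\in\{0,1\}^n$. Let $A$ be a set of labels of the path, given with their positions, that contains $q_1$, every $q_p\in\mathcal L(x)$, and the successor $q_{p+1}$ of each such label with $p<2^h-1$. Then $\Phi(\omega_x)$ can be computed from $x$ and $A$ alone, in time polynomial in $h$, $\ell$, and $|A|$. If $\Phi(\omega_x)=x$, then $q_{2^h-1}\in\mathcal L(x)$.*

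**Proof.** If $q\in Q\setminus\mathcal L(x)$, then $c_q<\Delta$, and Lemma 2.4 gives

$$g_q>\tfrac12-2\Delta-\tau_h>(h+2)\Delta,$$

because $(h^2+16h+4)\Delta\le0.21$. Such a label fails. By Lemma 3.5(a) and (4.3), it belongs to one of the cores in Section 4 only if it is in the corresponding set $U_0$.

In Step 1, if $A$ has no label at the position of $d_k$, we declare that $d_k$ fails. Otherwise we compute $S_k$ by peeling from $\{d_1,\dots,d_k\}\cap A$.

Every label that passes is in $\mathcal L(x)$. If $d_t$ fails, then all later labels pass, so $d_t=q_{p+1}$, where $p$ is the final value in Step 1. Either $p=0$, or $q_p$ is the last label that passes. Hence $d_t\in A$, and so $K_0\subset A$ in all cases.

We can therefore compute $S_{h+1}$, the sets $N(K)$ for $K_0\subset K\subset Q\cap A$, and $K^*$ by peeling from $Q\cap A$. Step 4 involves only labels of $N^*\subset A$. Each peeling makes at most $h$ deletions, and Lemma 3.1 shows that each score and the record can be computed in polynomial time.

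Finally, if $\Phi(\omega_x)=x$, then (4.1) holds for $\omega=\omega_x$ and $\omega'=0$. Every label passes for the zero pattern. By Theorem 4.2, the same is true for $\omega_x$. Hence $d_h=q_{2^h-1}$ lies in $\mathcal L(x)$. ∎

We recall the problem that defines UEOPL [6]. An instance consists of circuits $\operatorname{succ},\operatorname{pred}:\{0,1\}^\nu\to\{0,1\}^\nu$ and $V:\{0,1\}^\nu\to\{0,\dots,2^h-1\}$, with $\operatorname{pred}(0)=0\ne\operatorname{succ}(0)$ and $V(0)=0$. A solution is any of the following.

- (U1) A vertex $v$ with $\operatorname{pred}(\operatorname{succ}(v))\ne v$.
- (UV1) A vertex $v$ with $\operatorname{succ}(v)\ne v$, $\operatorname{pred}(\operatorname{succ}(v))=v$, and $V(\operatorname{succ}(v))\le V(v)$.
- (UV2) A vertex $v\ne0$ with $\operatorname{succ}(\operatorname{pred}(v))\ne v$.
- (UV3) Vertices $v\ne w$, neither fixed by $\operatorname{succ}$, with $V(v)=V(w)$ or $V(v)<V(w)<V(\operatorname{succ}(v))$.

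The last three types are *violations*. A reduction is *promise-preserving* if it maps instances without violations to instances without violations.

**Theorem 5.2** *USO is complete for UEOPL under deterministic, polynomial-time, promise-preserving reductions.*

**Proof.** Membership is proved in [6, Theorem 1], so we prove hardness.

Call a vertex *terminal* if it is a solution of type U1 or UV1. Set $\ell=h+\nu$, and view a label as a pair $(p,v)$ with *position* $0\le p<2^h$. The label is *accepted* in either of two cases:

- $v$ is terminal and $V(v)\le p$;
- $v$ is not terminal, $\operatorname{succ}(v)\ne v$, and $V(v)\le p<V(\operatorname{succ}(v))$.

The label $(0,0)$ is accepted. For an accepted label $(p,v)$ with $p<2^h-1$, let $\operatorname{next}(p,v)$ be $(p+1,v)$ if this label is accepted, and $(p+1,\operatorname{succ}(v))$ otherwise.

We claim that $\operatorname{next}(p,v)$ is always accepted. In the second case, $w=\operatorname{succ}(v)$ satisfies $V(w)=p+1$ and $\operatorname{pred}(w)=v\ne w$. If $w$ is terminal, the claim is clear. If not, then $\operatorname{pred}(\operatorname{succ}(w))=w$, so $\operatorname{succ}(w)\ne w$ and $V(\operatorname{succ}(w))>V(w)$. This proves the claim, and shows that every position has an accepted label.

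An accepted label at position $2^h-1$ contains a terminal vertex. Two different accepted labels at the same position form a *collision*. In a collision, either one vertex is terminal or the two vertices form a solution of type UV3. It is therefore enough to find a collision or an accepted label at the last position.

For $x\in\{0,1\}^n$, let $A(x)$ consist of $\operatorname{next}(0,0)$, the accepted labels of positive position in $\mathcal L(x)$, and the images of the latter under $\operatorname{next}$ where defined. If $A(x)$ contains a collision, set $f(x)=e-2x$. Otherwise $A(x)$ extends to a path of accepted labels, one for each positive position. The set $A(x)$ satisfies the hypothesis of Theorem 5.1 for every such path. We use that theorem to compute $\Phi(\omega_x)$ from $x$ and $A(x)$, and set $f(x)=e-2\Phi(\omega_x)$. A circuit for $f$ can be built in polynomial time.

Suppose that $x$ solves (1.1). Either $A(x)$ contains a collision, or Theorem 5.1 shows that $\mathcal L(x)$ contains an accepted label at the last position. In both cases we obtain a solution of the given instance.

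Suppose that $x$ and $y$ violate (1.2). If $A(x)\cup A(y)$ had no collision, it would extend to a single path of accepted labels. The mapping $\Phi$ of this path would give both $f(x)$ and $f(y)$, contrary to Theorem 4.2 and Lemma 4.1. Hence we again find a collision.

It remains to consider an instance without violations. Let $v\ne0$ be terminal or not fixed by $\operatorname{succ}$, and put $u=\operatorname{pred}(v)$. Since there is no UV2 solution, $\operatorname{succ}(u)=v$. Thus $u\ne v$, for otherwise $v$ would be fixed by both circuits and would not be terminal. Since there is no UV1 solution, $V(u)<V(v)$ and $u$ is not terminal. Repeating this argument leads back to $0$.

Every vertex in an accepted label therefore occurs in the sequence $0,\operatorname{succ}(0),\dots$, no later than its first terminal vertex. The potential increases strictly along this sequence, so each position has exactly one accepted label. Hence $f$ comes from a single path, and it satisfies (1.2) by Theorem 4.2 and Lemma 4.1. ∎

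## 6 Concluding Remarks

Theorem 5.2 shows that a polynomial-time algorithm for (1.1) under assumption (1.2) would solve every problem in the promise version of UEOPL. The proof needs only a way to verify the label at a given position and a way to compute the next label. It therefore applies equally to the Sink-of-Verifiable-Line problem, which is hard under the cryptographic assumptions in [3] and [4].

The mapping $f$ is defined only at the vertices of the box, and the degree of the polynomial in our reduction is very large. We have not shown that the orientation is acyclic or that it is induced by a P-matrix. In particular, the theorem does not settle whether the linear complementarity problem with a P-matrix is complete for UEOPL [6, Conjecture 3]. It does show that, unless the promise version of UEOPL is tractable, a polynomial method for that problem must use more of the matrix than the sign condition (1.2).
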